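# A Short Proof of the Slow-Rate Theorem for Functional Estimates of Discrete Distributions

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:** Let $F(P)$ be a functional of an unknown distribution $P$ on a countable alphabet, to be estimated from an i.i.d. sample. Antos and Kontoyiannis proved that, under a separation condition on $F$, every sequence of estimators converges arbitrarily slowly for some fixed $P$. We give a short, elementary proof of their theorem. Each estimator is replaced by a median, and a bad distribution is then built by a diagonal argument. The only tools are the union bound and the triangle inequality. The proof gives the original conclusion, with the same constant $1/2$, under a weaker separation condition. The cases of entropy, mutual information, power sums and Rényi entropies are included.

**Key Words:** Functional estimation; entropy estimation; slow rates of convergence; diagonal argument.

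## 1 Introduction

Let $X_1,X_2,\ldots$ be independent observations from a distribution $P=\{p(i)\;;\;i\in\mathcal X\}$ on a countable alphabet $\mathcal X$. Let $F=F(P)$ be a functional of $P$, possibly infinite for some $P$, and let $F_n=F_n(X_1,\ldots,X_n)$ be estimators of $F$. Two standard examples are the following.

**Entropy.** The entropy of $P$ is
$$H=-\sum_{i}p(i)\log_2p(i).$$

**Mutual information.** If the observations are pairs $(V,W)$ with joint law $p(i,j)$ and marginals $p_V$, $p_W$, the mutual information is
$$I=\sum_{i,j}p(i,j)\log_2\frac{p(i,j)}{p_V(i)p_W(j)}.$$

The main question of Antos and Kontoyiannis [2] is whether some estimators achieve a single rate of convergence for all $P$ with $F(P)$ finite. Their Theorem 3 gives a negative answer for a general class of functionals, which includes both examples. That theorem and its consequences are our subject.

The proof in [2] rests on a separate lemma (Lemma 2 there). The distribution is drawn at random from an infinite-dimensional cube. The posterior law of each coordinate is analyzed through a conditional independence argument, and Fatou's lemma then extracts one distribution that is bad infinitely often.

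We dispense with all three steps. At suitable sample sizes, a conditional median of the estimator is a number determined by finitely many coordinates of the cube. If two such medians are far apart, then one of them is far from $F$, however the remaining coordinates are chosen. Errors can therefore be forced one at a time, and no later choice can undo them.

Section 2 contains the theorem, its proof and its applications. The Appendix, which the proof does not use, shows that the constant $1/2$ is optimal under our hypotheses.

## 2 Slow Rate of Convergence

Arbitrarily slow convergence was established earlier for classification [7], density estimation [3][8] and Bayes error estimation [1]. Randomizing the distribution remains the standard way to prove such results; see [4][10] for recent instances. For the entropy, a short two-point lower bound is given in [5, Theorem 4]. Its bad distribution changes with $n$, so it does not give the result of [2].

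From [2] we keep the cube of distributions, the observation that blocks of very small mass go unobserved, and the block construction used in the applications. Our nested prefixes follow the usual proof of the Baire category theorem. Forcing a convergent procedure to change its answer again and again is familiar from Gold [9]. Topological obstructions to consistent estimation and testing appear in [11][6][12]. We use no result from these papers. Our contribution is to apply this kind of argument to medians, and we know of no earlier proof of the theorem along these lines.

Let $\mathcal D$ be a class of distributions on $\mathcal X$, and let $\mathcal N=\{0,1,2,\ldots\}$. The *prefix of length $k$* of a binary sequence $u=(u_0,u_1,\ldots)$ is the word $u|k=(u_0,\ldots,u_{k-1})$. We take estimators to be real-valued, since replacing an infinite estimate of a finite quantity by $0$ cannot increase the error.

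**Theorem 1** *Let $d_1,d_2,\ldots$ be positive numbers. Suppose that to every probability vector $(q_0,q_1,\ldots)$ with $0<q_i\le2^{-i}$ for $i\ge1$ there correspond disjoint sets $B_0,B_1,\ldots\subseteq\mathcal X$ and distributions $\mu_u\in\mathcal D$, $u\in\{0,1\}^{\mathcal N}$, such that $F(u):=F(\mu_u)$ is always finite and:*

1. *$\mu_u(B_i)=q_i$ for all $u$ and $i$.*
2. *The restriction of $\mu_u$ to $B_i$ depends on $u$ only through $u_i$.*
3. *Every word of length $k\ge1$ is a prefix of two sequences $v,v'$ with $|F(v)-F(v')|\ge d_k$.*

*Then, given any estimators $\{F_n\}$ and any positive numbers $a_n\to0$, some $P\in\mathcal D$ with $F(P)$ finite satisfies*
$$\limsup_{n\to\infty}\mathbf P\{|F_n-F(P)|>a_n\}\ge\frac12.\tag{1}$$

This contains Theorem 3 of [2]. The hypothesis there is that $|F(v)-F(v')|\ge d_k$ for *all* pairs $v,v'$ that differ only in coordinate $k$. It implies Condition 3, since a word $w$ of length $k$ is a prefix of both $w000\cdots$ and $w100\cdots$. The conclusion there is that, for every $\epsilon>0$, the probability in (1) exceeds $1/2-\epsilon$ infinitely often. This is the same as (1).

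Using (1) with $\sqrt{a_n}$ in place of $a_n$ gives $\mathbf E|F_n-F(P)|\ge\sqrt{a_n}/3$ infinitely often. We thus recover Corollary 4 of [2]:

**Corollary 1** *Under the hypotheses of Theorem 1, given any $\{F_n\}$ and any positive $a_n\to0$, some $P\in\mathcal D$ with $F(P)$ finite satisfies*
$$\limsup_{n\to\infty}\frac{\mathbf E|F_n-F(P)|}{a_n}=\infty.\tag{2}$$

**Proof of Theorem 1.** Choose sample sizes $n_1<n_2<\cdots$ such that $\epsilon_k:=a_{n_k}<d_k/2$, and note that $\epsilon_k\to0$. Put $q_k=2^{-k-1}/n_k$ for $k\ge1$, and give the remaining mass to $q_0$. Take the corresponding family $\{\mu_u\}$, and write $\mathbf P_u$ for probability when sampling from $\mu_u$.

*Reduction to medians.* Let $A_k$ be the event that $X_1,\ldots,X_{n_k}$ all lie in $B_0\cup\cdots\cup B_{k-1}$. By Condition 1 and the union bound,
$$\mathbf P_u(A_k)\ge1-n_k\sum_{i\ge k}q_i\ge1-2^{-k}.$$
Let $m_k(u)$ be the smallest median of $F_{n_k}$ under $\mathbf P_u(\,\cdot\mid A_k)$. By Condition 2, $m_k(u)$ depends only on $u|k$.

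Call the index $k$ *bad for $u$* if $|m_k(u)-F(u)|>\epsilon_k$. In that case the interval $[F(u)-\epsilon_k,F(u)+\epsilon_k]$ lies strictly on one side of the median, so
$$\mathbf P_u\{|F_{n_k}-F(u)|>a_{n_k}\}\ge\tfrac12\mathbf P_u(A_k)\ge\tfrac12(1-2^{-k}).$$
It therefore suffices to find a sequence $u$ with infinitely many bad indices.

*The diagonal argument.* Suppose there is none. Then $m_l(v)\to F(v)$ as $l\to\infty$, for every $v$.

Let $w$ be any word of length $k\ge1$. The two sequences supplied by Condition 3 have the same value of $m_k$, so one of them, say $v$, satisfies $|m_k(v)-F(v)|\ge d_k/2>\epsilon_k$. Since $m_l(v)\to F(v)$ and $\epsilon_l\to0$, there is an $l>k$ with
$$|m_k(v)-m_l(v)|>\epsilon_k+\epsilon_l.$$
Put $w'=v|l$, a proper extension of $w$. Every $u$ with prefix $w'$ has $m_k(u)=m_k(v)$ and $m_l(u)=m_l(v)$. By the triangle inequality, $k$ or $l$ is bad for every such $u$.

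Now start from any word of length $1$ and iterate $w\mapsto w'$. The resulting words are prefixes of a single sequence $u$, and this $u$ has arbitrarily large bad indices. This is a contradiction. $\square$

**Remark.** The proof uses only the distribution of $F_{n_k}$, so it also covers randomized estimators. Because it never averages over $u$, it does not need $u\mapsto F(u)$ to be measurable.

We turn to the applications, which give Theorems 4–6 of [2]. Take $\mathcal X=\mathcal N$, and let $\mathcal D$ consist of all distributions. We say that $F$ *has no universal rate* if the conclusions of Theorem 1 and Corollary 1 both hold for $F$.

Given $\{q_k\}$ and positive integers $L_0=1,L_1,L_2,\ldots$, cut $\mathcal N$ into consecutive blocks $B_k$ of sizes $L_k$. Let $\mu_u$ put mass $q_k$ on the first point of $B_k$ if $u_k=0$, and spread that mass evenly over $B_k$ if $u_k=1$. Conditions 1 and 2 then hold, and only the $L_k$ remain to be chosen.

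**Theorem 2 (Entropy)** *The entropy has no universal rate.*

**Proof.** For the family above,
$$H(u)=\sum_{k\ge0}q_k\log_2\frac1{q_k}+\sum_{k\ge1}u_k\,q_k\log_2L_k.$$
The first series converges because $x\log_2(1/x)\le2\sqrt x$. For $k\ge1$ take $\log_2L_k=\lceil2^{-k}/q_k\rceil$, so that $2^{-k}\le q_k\log_2L_k\le2^{1-k}$. Then $H(u)$ is finite, and changing $u_k$ changes it by at least $2^{-k}$. Theorem 1 and Corollary 1 apply with $d_k=2^{-k}$. $\square$

**Theorem 3 (Mutual Information)** *The mutual information, as a functional of distributions on $\mathcal N\times\mathcal N$, has no universal rate.*

**Proof.** If $V=W=X$, then $I$ is the entropy of $X$. Given estimators $I_n$, apply Theorem 2 to the entropy estimators $I_n((X_1,X_1),\ldots,(X_n,X_n))$. $\square$

**Theorem 4 (Power Sums and Rényi Entropies)** *For $0<a<1$, neither the power sum $S=\sum_ip(i)^a$ nor the Rényi entropy $(\log_2S)/(1-a)$ has a universal rate.*

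**Proof.** For the same family,
$$S(u)=\sum_{k\ge0}q_k^a+\sum_{k\ge1}u_kg_k,\qquad g_k=q_k^a\,(L_k^{1-a}-1).$$
For $k\ge1$ let $L_k$ be the least positive integer for which $g_k\ge2^{-k}$. Increasing $L$ by one increases $L^{1-a}$ by at most one, so $g_k\le2^{-k}+q_k^a\le2\cdot2^{-ak}$. Hence
$$1\le S(u)\le C:=1+3\sum_{k\ge1}2^{-ak}<\infty,$$
and Theorem 1 and Corollary 1 apply to $S$ with $d_k=2^{-k}$.

The constant $C$ does not depend on $\{q_k\}$, and $s\mapsto(\log_2s)/(1-a)$ has derivative at least $1/C$ on $[1,C]$. So they also apply to the Rényi entropy, with $d_k=2^{-k}/C$. $\square$

## Appendix

**Proposition 1** *The constant $1/2$ in Theorem 1 cannot be increased.*

**Proof.** Let $\mathcal D$ be the class of all distributions on $\mathcal N$. Put $F(P)=1/j$ if the support of $P$ has a largest odd element $j$, and $F(P)=0$ otherwise. Take $B_i=\{2i,2i+1\}$, and let $\mu_u$ give mass $q_i$ to the point $2i+u_i$. For a word $w$ of length $k\ge1$,
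$$F(w100\cdots)=\frac1{2k+1},\qquad F(w111\cdots)=0.$$
So the hypotheses of Theorem 1 hold with $d_k=1/(2k+1)$.

Define $F_n$ as follows. Among the pairs $(X_1,X_2),(X_3,X_4),\ldots$ contained in the sample, look for the first with unequal entries. If it exists and is increasing, output $0$. Otherwise output $F(p_n)$, where $p_n$ is the empirical distribution.

If $P$ has finitely many odd atoms, then $F(p_n)=F(P)$ with probability tending to $1$, and by symmetry the second rule is used with probability at least $1/2$. If $P$ has infinitely many odd atoms, then $F(P)=0$, and the first rule is used with probability tending to $1/2$. In both cases $\limsup_n\mathbf P\{F_n\ne F(P)\}\le1/2$. $\square$

In this example $F(u)=0$ for almost every $u$ under fair coin tossing, so averaging over the cube as in [2] would give no lower bound. The family does not satisfy the stronger separation condition of [2], and we make no claim about the best constant under that condition.
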